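# An Exact Linear Program and Sharp Certificates for Receding-Horizon Event-Triggered LQG Control over i.i.d. Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the receding-horizon scheduler of Hashemi and Maity for linear-quadratic Gaussian (LQG) control over an i.i.d. erasure channel with success probability $p$. It plans a send/skip sequence for the remaining $H$ steps by a mixed-integer linear program (MILP), unless a quadratic certificate already fixes the first decision. We prove that the integer constraints are redundant. One linear program gives an optimal plan, and $H$ minimum cuts give optimal plans for all communication prices. We also determine the best possible matrices in the quadratic bounds behind the certificates, and give an index that decides every remaining case. For nondegenerate noise and $(1-p)\rho(A)^2<1$, the gap between the new bounds is bounded independently of $H$. Adding stabilizability and detectability, we obtain asymptotically exact cost bounds. Finally, when the plant dimension is part of the input, planning becomes NP-hard if the success probability takes two values in $(0,1)$, or if losses follow a two-state Markov chain with memory and positive transition probabilities.

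## I. INTRODUCTION

A feedback loop closed over a network pays for every packet it sends. Event-triggered control reduces this expense by transmitting only when the expected improvement justifies it. In the LQG setting, certainty-equivalent control turns the design into a scheduling problem for the estimation error [4].

Optimal schedulers are difficult to compute. Value-of-information rules rest on a dynamic program over the error space [5]. Schedules fixed in advance are better understood in special settings, such as infinite-horizon estimation under a rate constraint [6] and finite-horizon linear age costs [7]. Those results do not cover the problem faced by a model predictive control (MPC) scheduler, whose weights vary in time and depend on the current error.

Hashemi and Maity formulated that problem as an MILP, first for a lossless link [2] and then for an i.i.d. erasure channel [1]. The latter MILP has $\Theta(H^3)$ binary variables and no polynomial running-time guarantee. Theorem 1 of [1] avoids solving it when the error lies inside one ellipsoid or outside another. The inner ellipsoid, however, can collapse as $H$ grows. A subsequent multi-agent formulation for lossless links [3] also uses an MILP and the same Gramian in its skip test.

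In this work, we keep the model and planning problem of [1] and strengthen its results.

1. The MILP has no integrality gap, and the problem is solvable in $O(H^4)$ arithmetic operations once its weights are known (Theorem 1).
2. Both matrices in [1, Theorem 1] are replaced by the best possible ones (Theorem 2), and an exact index settles the cases they leave open (Theorem 3).
3. New cost bounds identify the limiting lossy-to-lossless ratio under the regularity assumptions of Theorem 4. The upper bound of [1, Theorem 2] can diverge under the same assumptions.
4. For independent channels with probabilities in a fixed finite set, and for positive two-state Markov channels, we determine which are polynomially solvable and which are NP-hard when the plant dimension may grow (Theorem 5).

The starting observation is that the cost is a sum of convex functions of differences of attempt counters. Such functions are classical in discrete convex analysis [9], and their polynomial-time minimization is known [10], [11]. We borrow the shifted-floor construction from Hajek [8], lattice comparisons from Topkis [12], and cut-based unit updates from [11], [13]. Theorem 1 applies these ideas to the scheduling problem. The remaining results also use the geometric survival factor and the structure of the LQG weights.

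Section II gives the model and Section III the controller. Section IV contains the results, Section V an example, and Section VI the conclusions. The theorems are proved in the appendices.

*Notation.* We write $\|x\|_X^2=x^\top Xx$, $\rho(A)$ for the spectral radius, and $\preceq$ for the semidefinite order. Vector inequalities, minima $\wedge$ and maxima $\vee$ are componentwise. The all-ones vector is $\mathbf 1$, and $0^0=1$.

## II. Problem Formulation

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n. \tag{1}$$
The disturbances are i.i.d. with mean zero and covariance $\Sigma^w\succeq0$. They are independent of $x_0$, which has finite second moments.

The scheduler attempts a transmission when $\theta_k=1$ and skips when $\theta_k=0$. The controller receives $x_k$ exactly when $\theta_k\delta_k=1$. The binary channel process $\delta$ is independent of $x_0$ and the disturbances. Except in Proposition 1 and Theorem 5, it is i.i.d. with success probability $p\in(0,1]$. We set $q=1-p$.

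For $Q,Q_T\succeq0$, $R\succ0$ and $\lambda>0$, the performance criterion is
$$\mathbb E\Big[\sum_{k=0}^{T-1}\big(\|x_k\|_Q^2+\|u_k\|_R^2+\lambda\theta_k\big)+\|x_T\|_{Q_T}^2\Big]. \tag{2}$$

## III. Optimal Controller

As in [1], we use the certainty-equivalent controller $u_k=-L_k\hat x_k$, which is optimal for every fixed schedule. Starting from $P_T=Q_T$, let
$$\begin{aligned}S_k&=R+B^\top P_{k+1}B,& L_k&=S_k^{-1}B^\top P_{k+1}A,\\ \Gamma_k&=L_k^\top S_kL_k,& P_k&=Q+A^\top P_{k+1}A-\Gamma_k.\end{aligned} \tag{3}$$
The estimate $\hat x_k$ equals $x_k$ after a delivery and $A\hat x_{k-1}+Bu_{k-1}$ otherwise. With $e_k=x_k-\hat x_k$, criterion (2) equals a constant plus $\mathbb E\sum_k(\|e_k\|_{\Gamma_k}^2+\lambda\theta_k)$, and
$$e_{k+1}=(1-\theta_{k+1}\delta_{k+1})(Ae_k+w_k).$$

## IV. Communication Protocol

At time $k$, the scheduler knows the innovation $e=x_k-A\hat x_{k-1}-Bu_{k-1}$, with $e=x_0-\mathbb Ex_0$ at $k=0$. Let $H=T-k$. It chooses a *schedule* $\theta=(\theta_k,\dots,\theta_{T-1})\in\{0,1\}^H$ of least expected remaining cost, applies $\theta_k$, and plans again at the next step. Throughout, optimality refers to this planning problem from [1]. We do not claim optimality among all feedback schedulers.

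For $k\le\tau\le t<T$, define the nonnegative weights
$$g_{t,\tau}=\begin{cases}\|A^{t-k}e\|_{\Gamma_t}^2,&\tau=k,\\ \operatorname{tr}\big(\Gamma_tA^{t-\tau}\Sigma^w(A^{t-\tau})^\top\big),&\tau>k.\end{cases} \tag{4}$$
Write $|\theta|=\sum_t\theta_t$. The i.i.d. case of the following expansion is [1, Proposition 2].

**Proposition 1 (Cost of a schedule).** *For any channel process independent of the plant, the expected remaining cost of a fixed schedule is*
$$\sum_{\tau\le t}g_{t,\tau}\Pr\big(\text{no delivery in }[\tau,t]\big)+\lambda|\theta|. \tag{5}$$

*Proof.* Put $\xi_k=e$ and $\xi_\tau=w_{\tau-1}$ for $\tau>k$. Then $e_t=\sum_{\tau=k}^t\prod_{s=\tau}^t(1-\theta_s\delta_s)A^{t-\tau}\xi_\tau$. The cross terms in $\mathbb E\|e_t\|_{\Gamma_t}^2$ vanish because the disturbances are independent and centered. ∎

Introduce the counters $c_{k-1}=0$ and $c_t=\sum_{s=k}^t\theta_s$, and the interval counts $c_{t,\tau}=c_t-c_{\tau-1}$. We identify $\theta$ with its counter vector $c$.

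Let $\phi_p$ be the piecewise-linear function on $[0,\infty)$ that interpolates the points $(i,q^i)$, $i=0,1,\dots$. It is convex, and $\phi_1(x)=\max\{1-x,0\}$. For the i.i.d. channel, (5) is
$$J_p(\theta)=F_p(\theta)+\lambda|\theta|,\qquad F_p(\theta)=\sum_{\tau\le t}g_{t,\tau}\,\phi_p(c_{t,\tau}). \tag{6}$$
Let $J_p^\star$ be its minimum over schedules. Formula (6) also makes sense for fractional $\theta\in[0,1]^H$.

**Proposition 2 (Exact rounding).** *Let $\theta\in[0,1]^H$ have counters $c$. For every $\sigma\in[0,1)$, the numbers $c_t^\sigma=\lfloor c_t+\sigma\rfloor$ are the counters of a schedule, and $c^\sigma_{t,\tau}\in\{\lfloor c_{t,\tau}\rfloor,\lceil c_{t,\tau}\rceil\}$. Moreover,*
$$\int_0^1c^\sigma\,d\sigma=c,\qquad\int_0^1F_p(c^\sigma)\,d\sigma=F_p(c). \tag{7}$$

*Proof.* For real $x,x'$, the integer $\lfloor x+\sigma\rfloor-\lfloor x'+\sigma\rfloor$ differs from $x-x'$ by less than one. This proves the claim about interval counts. Taking $\tau=t$ shows that the increments are binary. Next, $\int_0^1\lfloor x+\sigma\rfloor\,d\sigma=x$, which gives the first identity. The second follows because $\phi_p$ is affine between consecutive integers. ∎

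Writing $\phi_p$ as the maximum of its affine pieces gives a linear program (LP).

> **Final LP Reformulation:**
> $$\begin{aligned}\min_{\theta,\,y}\quad&\sum_{\tau\le t}g_{t,\tau}y_{t,\tau}+\lambda\sum_t\theta_t\\ \text{s.t.}\quad&y_{t,\tau}\ge q^i\Big(1+pi-p\sum_{s=\tau}^t\theta_s\Big),\quad i=0,\dots,t-\tau,\\&0\le\theta_t\le1,\qquad k\le\tau\le t<T.\end{aligned} \tag{8}$$

To describe communication budgets, define for real $m\in[0,H]$
$$D_p(m)=\min\{F_p(\theta):\theta\in[0,1]^H,\ |\theta|=m\}.$$

**Theorem 1 (Exact linear program).** *For every $p\in(0,1]$ and all nonnegative weights, the following hold.*

*(a) The value of (8) is $J_p^\star$. If $c$ is the counter vector of any optimizer, then $\lfloor c\rfloor$ is an optimal schedule. The same holds for the continuous relaxation of the MILP in [1].*

*(b) $D_p$ is convex, and affine between consecutive integers. There are schedules $c^{(0)},\dots,c^{(H)}$ such that $c^{(m)}$ makes $m$ attempts, attains $D_p(m)$, and satisfies $c^{(m)}\le c^{(m+1)}\le c^{(m)}+\mathbf 1$ for $m<H$.*

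*(c) Given the weights, these schedules are found by $H$ minimum cuts on graphs with $H+3$ nodes, in $O(H^4)$ arithmetic operations and comparisons. For every $\lambda>0$, one of them is optimal.*

*Proof.* See Appendix A.

In (a), the one-hot selectors of [1] are indexed by $0,\dots,t-\tau+1$. The range printed there ends at $t-\tau$, evidently a misprint, since it would force every $\theta_t$ to vanish.

We next turn to the first decision. Let $\mathrm{Ben}_k(e)$ be the least cost with $\theta_k=0$ minus the least cost with $\theta_k=1$. Theorem 1 of [1] states that
$$p\,e^\top\Gamma_ke-\lambda\le\mathrm{Ben}_k(e)\le p\,e^\top W_ke-\lambda, \tag{9}$$
where $W_k=\sum_{t=k}^{T-1}(A^{t-k})^\top\Gamma_tA^{t-k}$.

Let $\mathcal C_0$ be the set of schedules with $\theta_k=0$. For $c\in\mathcal C_0$, let $b(c)$ be its cost when $e=0$, and put
$$M(c)=\sum_{t=k}^{T-1}q^{c_t}(A^{t-k})^\top\Gamma_tA^{t-k}.$$
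The cost of $c$ is $e^\top M(c)e+b(c)$. Switching its first decision to an attempt changes this to $q\,e^\top M(c)e+b(c)+\lambda$. Therefore
$$\mathrm{Ben}_k(e)=\Phi(1)-\Phi(q)-\lambda,\qquad\Phi(s)=\min_{c\in\mathcal C_0}\{s\,e^\top M(c)e+b(c)\}. \tag{10}$$

**Theorem 2 (Best quadratic bounds).** *The function $b$ has a componentwise greatest minimizer $\bar c$, computable offline by two LPs. Define*
$$\overline W_k=M(\bar c),\qquad\underline W_k=\sum_{t=k}^{T-1}q^{t-k}(A^{t-k})^\top\Gamma_tA^{t-k}.$$

*(a) We have $\Gamma_k\preceq\underline W_k\preceq\overline W_k\preceq W_k$, and for all $e$,*
$$p\,e^\top\underline W_ke-\lambda\le\mathrm{Ben}_k(e)\le p\,e^\top\overline W_ke-\lambda. \tag{11}$$

*(b) Both matrices are best possible in every instance. If a symmetric $X$ can replace $\overline W_k$ in (11) for all $e$, then $X\succeq\overline W_k$. If it can replace $\underline W_k$, then $X\preceq\underline W_k$.*

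*(c) If $\Sigma^w\succ0$ and $q\rho(A)^2<1$, then*
$$p(\overline W_k-\underline W_k)\preceq\lambda\kappa I,\qquad\kappa=\sup_{j\ge1}q^{j-1}\big\|(\Sigma^w)^{-1/2}A^j\big\|^2<\infty.$$
*The constant $\kappa$ does not depend on $k$, $T$ or the LQG weights.*

*Proof.* See Appendix B.

Thus attempting is optimal when $p\,e^\top\underline W_ke\ge\lambda$, and skipping is optimal when $p\,e^\top\overline W_ke\le\lambda$. These tests cost the same online as (9) and decide every case that (9) decides. The next theorem handles all other cases.

**Theorem 3 (Exact send/skip decision).**

*(a) Let $m^\circ$ be the least $m$ for which $c^{(m)}$ attempts at time $k$, and set*
$$\Lambda_k(e)=D_p(m^\circ-1)-D_p(m^\circ).$$
*This index does not depend on $\lambda$. Attempting is optimal if $\lambda\le\Lambda_k(e)$, and skipping is optimal if $\lambda\ge\Lambda_k(e)$.*

*(b) The benefit is nondecreasing in each weight $g_{t,k}$. In particular, an optimal decision is given by a single threshold along each ray $\{se:s\ge0\}$.*

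*(c) Suppose $p<1$ and $\Sigma^w\succ0$, and put $\nu=\|Ae\|^2_{(\Sigma^w)^{-1}}$. Given $\bar c$, the exact benefit and an optimal schedule are obtained with at most*
$$1+\left\lceil\frac{\log(1+q\nu)}{\log(1/q)}\right\rceil$$
*minimum cuts on $H+3$ nodes. This number of cuts is independent of the horizon.*

*Proof.* See Appendix C.

For example, at $p=0.7$, four cuts suffice whenever $\nu\le120$.

We now compare lossy and lossless channels. Let $\pi_r=rp^2q^{r-1}$ for $r\ge1$. These numbers sum to one. Define
$$\underline J_p=\min_{m\in\{0,\dots,H\}}\Big\{\lambda m+\sum_{r\ge1}\pi_rD_1(m/r)\Big\},\qquad\overline J_p=\min_{0\le\alpha\le1}J_p(\alpha\mathbf 1).$$
The first quantity uses only the lossless trade-off curve $D_1$. The second is a scalar convex minimization. Unlike the lower bound of [1, Theorem 2], neither requires an optimal lossy schedule.

**Theorem 4 (Asymptotically exact cost bounds).** *For every horizon, $\underline J_p\le J_p^\star\le\overline J_p$.*

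*Suppose also that $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, $\Sigma^w\succ0$, and $q\rho(A)^2<1$. Let $\Gamma$ be the stationary limit of $\Gamma_t$, and put $h_\ell=\operatorname{tr}(\Gamma A^{\ell-1}\Sigma^w(A^{\ell-1})^\top)$. For fixed $k$ and $e$, as $T\to\infty$, each of $\underline J_p/H$, $J_p^\star/H$ and $\overline J_p/H$ converges to*
$$j_p=\inf_{0\le\alpha\le1}\Big\{\lambda\alpha+\sum_{\ell\ge1}h_\ell\,\phi_p(\ell\alpha)\Big\}<\infty. \tag{12}$$
*If $\Gamma\ne0$, then $J_p^\star/J_1^\star\to j_p/j_1$.*

*Proof.* See Appendix D.

The expression minimized in (12) is the cost of evenly spread attempts at rate $\alpha$, as the stationary theory [6], [8] suggests. The point of Theorem 4 is that two bounds valid at every finite horizon both converge to the optimum.

Finally, we ask how far tractability extends beyond i.i.d. losses. Consider minimizing (5) at $k=0$. The input consists of rational plant and cost data of arbitrary dimension, a rational $e$, and the horizon in unary.

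**Theorem 5 (Limits of tractability).**

*(a) Fix a finite set $\mathcal P$ of rationals in $[0,1]$. Let the slots be independent, with success probabilities $p_t\in\mathcal P$ given in the input. An optimal schedule is computable in polynomial time if $\mathcal P$ contains at most one number in $(0,1)$. Otherwise, computing one is NP-hard.*

*(b) Let $\delta$ be a fixed stationary two-state Markov chain with rational transition probabilities in $(0,1)$, unobserved at planning time. An optimal schedule is computable in polynomial time if the chain is i.i.d. Otherwise, computing one is NP-hard.*

*Proof.* See Appendix E.

*Remark 1 (Traffic constraints).* Proposition 2 preserves all integer lower and upper bounds on interval counts. Hence (8) remains exact after adding any feasible collection of total budgets, sliding-window limits, minimum or maximum gaps between attempts, and unavailable slots. ▲

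**Algorithm 1: MPC Event-Triggered LQG without Integer Programming**

1. Offline, compute (3), the noise weights in (4), and $\bar c$, $\underline W_k$, $\overline W_k$ for each $k$.
2. At time $k$, form the innovation $e$.
3. If $p\,e^\top\underline W_ke\ge\lambda$, attempt. Otherwise, if $p\,e^\top\overline W_ke\le\lambda$, skip.
4. If neither test applies, decide by Theorem 3(c) when its hypotheses hold, and by (8) otherwise.
5. Update $\hat x_k$, apply $u_k=-L_k\hat x_k$, and return to step 2 at time $k+1$.

## V. Numerical Example

The following example is computed exactly. Take $A=B=Q=\Sigma^w=1$, $R=Q_T=2$, $p=1/2$, $\lambda=1$ and $k=0$. Then $P_t=2$ and $\Gamma_t=1$. For $H=4$, the schedules in $\mathcal C_0$ have the following data.

| $\theta_1\theta_2\theta_3$ | 000 | 001 | 010 | 100 | 011 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $b$ | 6 | 11/2 | 5 | 11/2 | 5 | 21/4 | 5 | 41/8 |
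| $M$ | 4 | 7/2 | 3 | 5/2 | 11/4 | 9/4 | 2 | 15/8 |

The minimizer of $b$ with the greatest counters is 110. Hence $\overline W_0=2$, while $\underline W_0=15/8$. The tests (9) leave $1/2<e^2<2$ undecided, whereas (11) leaves only $1<e^2<16/15$. By (10), $\mathrm{Ben}_0(e)=\frac78(e^2-1)$ for $1\le e^2\le2$, so the exact threshold is $e^2=1$.

For general $H$, (9) certifies a skip only when $e^2\le2/H$. Here $\kappa=1$ and $\underline W_0<2$, so Theorem 2(c) gives $\overline W_0<4$. The new test therefore covers $e^2\le1/2$ at every horizon.

In (12), $h_\ell=1$. For $p=1$, the objective is at least $\alpha+(1-\alpha)=1$. For $p=1/2$, it is at least $\alpha+1/(2^\alpha-1)\ge\alpha+1/\alpha\ge2$. Both bounds are attained at $\alpha=1$, so $J_{1/2}^\star/J_1^\star\to2$. The upper bound of [1, Theorem 2] on this ratio is $1+q\big(\sum g_{t,\tau}-F_1(\theta^\star)\big)/J_1^\star$, where $\theta^\star$ is a lossless optimizer. It grows like $H/4$.

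## VI. CONCLUSIONS

Over an i.i.d. erasure channel, the planning step of the receding-horizon scheduler is a linear program. Its first decision has best possible quadratic bounds and an exact index. For plants of unrestricted dimension, polynomial solvability does not extend to the other channels of Theorem 5 unless P = NP. The complexity for those channels in fixed dimension, and for several loops sharing a link, is not settled here.

## Appendix A: Proof of Theorem 1

Let $\mathcal L$ be the set of integer vectors $(c_{k-1},\dots,c_{T-1})$ with increments in $\{0,1\}$, without requiring $c_{k-1}=0$. Each represents the schedule of its increments. Thus $c$ and $c+\mathbf 1$ have the same cost, and the number of attempts is $c_{T-1}-c_{k-1}$.

**Lemma 1.** *The set $\mathcal L$ is closed under $\wedge$ and $\vee$. Every cost $J$ of the form (6), with nonnegative weights and $\lambda\ge0$, satisfies*
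$$J(c\wedge d)+J(c\vee d)\le J(c)+J(d). \tag{13}$$

*Proof.* Fix indices $s<t$. If one vector is at least the other at both indices, taking the minimum and maximum only permutes the two differences $c_t-c_s$ and $d_t-d_s$.

Otherwise, we may assume $c_t>d_t$ and $c_s<d_s$. The new differences are $d_t-c_s$ and $c_t-d_s$. They lie between the old differences and have the same sum. Taking $s=t-1$ proves closure. Convexity of $\phi_p$ gives (13) term by term, and the total communication charge is unchanged. ∎

We record one consequence. If $J'-J$ is nonincreasing on a subset of $\mathcal L$ closed under $\wedge$ and $\vee$, then on that subset
$$J(c\wedge d)+J'(c\vee d)\le J(c)+J'(d). \tag{14}$$

**Lemma 2.** *Let $c$ be a schedule and $J$ a cost as in Lemma 1. Minimizing $J$ over schedules $d$ with $c\le d\le c+\mathbf 1$, possibly with some entries feasibly prescribed, is a minimum-cut problem on $H+3$ nodes.*

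*Proof.* Write $d=c+z$ with $z$ binary and $z_{k-1}=0$. Extend $\phi=\phi_p$ convexly by $\phi(-1)=1+p$. For $s<t$ and $i=c_t-c_s$, checking the four values of $(z_s,z_t)$ gives
$$\begin{aligned}\phi(i+z_t-z_s)={}&\phi(i)+[\phi(i+1)-\phi(i)](z_t-z_s)\\&+[\phi(i+1)-2\phi(i)+\phi(i-1)]\,z_s(1-z_t).\end{aligned}$$
Hence $J(c+z)$ is an affine function plus nonnegative multiples of the terms $z_s(1-z_t)$.

Create a source, a sink, and one node per coordinate. Interpret $z_t=1$ as placing node $t$ on the source side. Add arcs as follows.

- A term $\omega z_s(1-z_t)$ gives an arc $s\to t$ of capacity $\omega$.
- A term $az_t$ gives an arc from $t$ to the sink of capacity $a$ if $a\ge0$. Otherwise it gives an arc from the source to $t$ of capacity $-a$.
- If $c_t=c_{t-1}$, add an infinite arc $t-1\to t$. Otherwise add an infinite arc $t\to t-1$. These enforce $d_t-d_{t-1}\in\{0,1\}$.
- Enforce prescribed entries, including $z_{k-1}=0$, by infinite arcs from the source or to the sink.

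Finite cuts correspond exactly to feasible $z$, and their capacities equal $J(c+z)$ up to a constant. ∎

*Part (a).* Minimizing (8) over $y$ leaves $J_p(\theta)$ on $[0,1]^H$. Let $c$ be a minimizer. Every $c^\sigma$ costs at least $J_p(c)$, and by (7) the average cost equals $J_p(c)$. The map $\sigma\mapsto c^\sigma$ is a right-continuous step function, so it takes each of its values on a set of positive length. Hence every $c^\sigma$ is optimal, including $c^0=\lfloor c\rfloor$.

In the relaxed MILP, the selectors for $[\tau,t]$ form a probability vector $(s_i)$ with mean $c_{t,\tau}$, and they contribute $g_{t,\tau}\sum_iq^is_i$. By Jensen's inequality, $\sum_iq^is_i\ge\phi_p(c_{t,\tau})$. Equality holds when the vector is supported on the neighboring integers. So this relaxation also reduces to minimizing $J_p$ on $[0,1]^H$.

*Part (b).* Convexity of $F_p$ implies convexity of $D_p$. Rounding a minimizer for $D_p(m)$ gives schedules with $\lfloor m\rfloor$ or $\lceil m\rceil$ attempts and mean count $m$. By (7), $D_p(m)$ is at least the linear interpolation of its neighboring integer values. Convexity gives the reverse inequality. For integer $m$, the same rounding shows that a schedule attains $D_p(m)$.

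Let $c$ and $d$ be optimal schedules with $m$ and $m+1$ attempts. Then $c\wedge d$ has $m$ attempts and $c\vee d$ has $m+1$. By (13), $c\vee d$ is optimal, so we may assume $d\ge c$.

Next, $(c+\mathbf 1)\vee d$ starts at $1$ and ends at $m+1$, so it has $m$ attempts. The vector $(c+\mathbf 1)\wedge d$ starts at $0$ and has $m+1$ attempts. By (13), the latter is optimal, and it lies between $c$ and $c+\mathbf 1$. Induction from $c^{(0)}=0$ proves (b).

*Part (c).* The last argument applies to any optimal $c=c^{(m)}$. So Lemma 2, with final counter prescribed to be $m+1$, finds $c^{(m+1)}$. A minimum cut on $N$ nodes takes $O(N^3)$ operations [14], giving $O(H^4)$ in total. Finally, $J_p^\star=\min_m\{D_p(m)+\lambda m\}$ over integers $m$. ∎

## Appendix B: Proof of Theorem 2

By (13), the minimizers of $b$ are closed under $\vee$, so $\bar c$ exists. When $e=0$, an attempt at time $k$ only adds $\lambda$, so all optimal schedules lie in $\mathcal C_0$. By Appendix A, every optimizer of (8) at $e=0$ is an average of such schedules. Maximizing $\sum_tc_t$ over these optimizers therefore returns $\bar c$.

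*Part (a).* Every $c\in\mathcal C_0$ satisfies $0\le c_t\le t-k$. Thus $\Gamma_k\preceq\underline W_k\preceq M(c)\preceq W_k$.

If $c$ attains $\Phi(1)$, using it as a candidate for $\Phi(q)$ gives
$$\Phi(1)-\Phi(q)\ge p\,e^\top M(c)e\ge p\,e^\top\underline W_ke.$$

Now let $d$ attain $\Phi(q)$, choosing $d=\bar c$ if $q=0$. We have
$$q\,e^\top M(d)e+b(d)\le q\,e^\top\overline W_ke+b(\bar c),\qquad b(\bar c)\le b(d).$$
Hence $e^\top M(d)e\le e^\top\overline W_ke$. Using $d$ as a candidate for $\Phi(1)$ gives $\Phi(1)-\Phi(q)\le p\,e^\top\overline W_ke$. By (10), this proves (11).

*Part (b).* Every minimizer $c$ of $b$ satisfies $c\le\bar c$, so $M(c)\succeq\overline W_k$. Choose $\varepsilon>0$ such that all other $c\in\mathcal C_0$ have $b(c)\ge b(\bar c)+\varepsilon$. If $e^\top\overline W_ke\le\varepsilon$, then $\bar c$ attains both $\Phi(1)$ and $\Phi(q)$. The upper bound in (11) is therefore an equality near $e=0$. Any replacement $X$ must satisfy $X\succeq\overline W_k$.

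The schedule that attempts at every $t>k$ has $M(c)=\underline W_k$. Hence, for all $s\ge0$ and all $e$,
$$\min b\le\Phi(s)-s\,e^\top\underline W_ke\le\max b.$$
It follows that $\mathrm{Ben}_k(e)-p\,e^\top\underline W_ke$ is bounded on $\mathbb R^n$. For any replacement $X$ in the lower bound, $e^\top(X-\underline W_k)e$ is then bounded above. This forces $X\preceq\underline W_k$.

*Part (c).* Gelfand's formula gives $\kappa<\infty$. If $\bar c$ attempts at every $t>k$, the two matrices coincide. Otherwise, let $s=k+j$ be its first skip after $k$, and put
$$Y=\sum_{t=s}^{T-1}q^{\bar c_{t,s}}(A^{t-s})^\top\Gamma_tA^{t-s}.$$
Adding an attempt at $s$ costs $\lambda$ and increases no error term. The terms with $\tau=s$ alone decrease by $p\operatorname{tr}(Y\Sigma^w)$. Optimality of $\bar c$ gives $p\operatorname{tr}(Y\Sigma^w)\le\lambda$. Since $Y\succeq0$, this implies $pY\preceq\lambda(\Sigma^w)^{-1}$.

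We have $\bar c_t=t-k$ for $k\le t<s$, and $\bar c_t=j-1+\bar c_{t,s}$ for $t\ge s$. Therefore
$$p(\overline W_k-\underline W_k)\preceq pq^{j-1}(A^j)^\top YA^j\preceq\lambda q^{j-1}(A^j)^\top(\Sigma^w)^{-1}A^j\preceq\lambda\kappa I.\qquad∎$$

## Appendix C: Proof of Theorem 3

*Part (a).* Since $c^{(0)}$ never attempts and $c^{(H)}$ always does, $1\le m^\circ\le H$. By nesting, $c^{(m)}$ attempts at $k$ exactly when $m\ge m^\circ$.

The sequence $D_p(m)+\lambda m$ is convex, and its increment from $m^\circ-1$ to $m^\circ$ is $\lambda-\Lambda_k(e)$. If this increment is nonpositive, there is a minimizer $m\ge m^\circ$. If it is nonnegative, there is a minimizer $m<m^\circ$.

*Part (b).* Let $J'$ be obtained from $J=J_p$ by increasing some weights $g_{t,k}$. On vectors with $c_{k-1}=0$, the difference $J'-J$ is a nonnegative combination of the $q^{c_t}$, so it is nonincreasing.

Let $c$ be a best schedule for $J$ among those attempting at $k$. Let $d$ be a best schedule for $J'$ among those skipping at $k$. Then $c\wedge d$ skips and $c\vee d$ attempts. With superscripts denoting these restricted minima, (14) gives
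$$J^{\rm skip}+(J')^{\rm att}\le J^{\rm att}+(J')^{\rm skip}.$$
This is the required monotonicity. Replacing $e$ by $se$ multiplies every $g_{t,k}$ by $s^2$, which proves the statement about rays.

*Part (c).* For a nonnegative vector $a=(a_t)_{t>k}$, define on $\mathcal C_0$
$$\Psi_a(c)=\sum_{t>k}a_tq^{c_t}+K(c),$$
where $K$ consists of the communication charge and the terms of (6) with $\tau\ge k+2$. Set $a_t(s)=g_{t,k+1}+sg_{t,k}$. Since $c_k=0$,
$$\Phi(s)=sg_{k,k}+\min_{\mathcal C_0}\Psi_{a(s)},$$
and $\bar c$ minimizes $\Psi_{a(0)}$.

*Claim. If $a\le a'\le a/q$ and $c$ minimizes $\Psi_a$, then $\Psi_{a'}$ has a minimizer between $c$ and $c+\mathbf 1$.*

Let $d$ minimize $\Psi_{a'}$. By (14), so does $c\vee d$, and we may assume $d\ge c$. Put
$$d'=d\wedge(c+\mathbf 1),\qquad c'=(d-\mathbf 1)\vee c.$$
Both belong to $\mathcal C_0$. Lemma 1 applied to $d$ and $c+\mathbf 1$, together with shift invariance, gives $K(c')+K(d')\le K(c)+K(d)$.

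Coordinates with $d_t\le c_t+1$ are unchanged. At any other coordinate, the remaining terms change in total by
$$a_t(q^{d_t-1}-q^{c_t})+a_t'(q^{c_t+1}-q^{d_t})=(qa_t'-a_t)(q^{c_t}-q^{d_t-1})\le0.$$
Thus $\Psi_a(c')+\Psi_{a'}(d')\le\Psi_a(c)+\Psi_{a'}(d)$. Since $c$ minimizes $\Psi_a$, the vector $d'$ minimizes $\Psi_{a'}$. This proves the claim.

By Lemma 2, each update from $a$ to $a'$ takes one cut. The Cauchy–Schwarz inequality gives $(Ae)(Ae)^\top\preceq\nu\Sigma^w$. Hence $g_{t,k}\le\nu g_{t,k+1}$ for $t>k$, and $a(q)\le(1+q\nu)a(0)$.

Let $N=\lceil\log(1+q\nu)/\log(1/q)\rceil$ and
$$a^{(j)}=a(q)\wedge q^{-j}a(0),\qquad j=0,\dots,N.$$
Then $a^{(0)}=a(0)$, $a^{(N)}=a(q)$, and $a^{(j)}\le a^{(j+1)}\le a^{(j)}/q$. Starting from $\bar c$, we obtain a minimizer for $\Phi(q)$ after $N$ cuts. Since $a(q)\le a(1)\le a(q)/q$, one more cut gives a minimizer for $\Phi(1)$. Equation (10) now gives the benefit and identifies the optimal schedule. ∎

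## Appendix D: Proof of Theorem 4

*Finite-horizon bounds.* Theorem 1(a) gives $J_p^\star\le\overline J_p$. For the lower bound, we use
$$\phi_p(x)=\sum_{r\ge1}\pi_r\,\phi_1(x/r),\qquad x\ge0. \tag{15}$$
Both sides are affine between consecutive integers. At an integer $i$, the right side is $\sum_{r>i}p^2q^{r-1}(r-i)=q^i$, which proves (15). A schedule with $m$ attempts therefore satisfies
$$F_p(\theta)=\sum_r\pi_rF_1(\theta/r)\ge\sum_r\pi_rD_1(m/r).$$
Hence $J_p^\star\ge\underline J_p$.

*Upper limit.* Under stabilizability and detectability, the Riccati iterates converge from every $Q_T\succeq0$, and the limiting gain $L$ satisfies $\rho(A-BL)<1$ (see [15] for the dual filtering form). Thus the $\Gamma_t$ are uniformly bounded and tend to $\Gamma=L^\top SL$, with $S\succ0$, as $T-t\to\infty$. For each fixed $\ell$,
$$\frac1H\sum_{t=k+\ell}^{T-1}|g_{t,t-\ell+1}-h_\ell|\to0. \tag{16}$$

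Write $f(\alpha)=\sum_\ell h_\ell\phi_p(\ell\alpha)$. The condition $q\rho(A)^2<1$ gives $f(1)<\infty$. We claim that whenever $f(\alpha)<\infty$,
$$\sum_{\ell\ge1}\|A^{\ell-1}\|^2\phi_p(\ell\alpha)<\infty. \tag{17}$$

This is immediate if $\rho(A)<1$. Otherwise, take a complex eigenvector $v$ of $A$ whose eigenvalue has modulus $\rho(A)$. Stability of $A-BL$ implies $Lv\ne0$. Since $\Sigma^w$ dominates a positive multiple of $vv^*$, we get $h_\ell\ge\varepsilon\rho(A)^{2(\ell-1)}$ for some $\varepsilon>0$. Finiteness of $f(\alpha)$ then forces $\alpha>0$.

If $p=1$, the sum (17) now has finitely many nonzero terms. If $p<1$, we have $q^x\le\phi_p(x)\le q^{x-1}$. The first inequality forces $q^\alpha\rho(A)^2<1$, and the second gives (17) by the root test.

By (17), the terms of $F_p(\alpha\mathbf 1)$ with $\tau=k$ have a sum bounded in $H$. For the other terms, (16), (17) and dominated convergence give $F_p(\alpha\mathbf 1)/H\to f(\alpha)$. Therefore $\limsup\overline J_p/H\le j_p$.

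*Lower limit.* Let $m_H$ attain $\underline J_p$. Pass to a subsequence that attains $\liminf\underline J_p/H$ and on which $m_H/H\to\alpha$. Fix $r$ and $\ell$, and take a fractional vector attaining $D_1(m_H/r)$.

Consider its $H-\ell$ windows of length $\ell$ in $[k+1,T-1]$. Each slot lies in at most $\ell$ windows, and all but at most $2\ell$ slots lie in exactly $\ell$. The average window count thus tends to $\ell\alpha/r$. By (16), Jensen's inequality and $0\le\phi_1\le1$, the contribution of these windows to $D_1(m_H/r)/H$ has lower limit at least $h_\ell\phi_1(\ell\alpha/r)$.

All terms are nonnegative. Fatou's lemma and (15) give
$$\liminf\frac{\underline J_p}{H}\ge\lambda\alpha+\sum_{r,\ell}\pi_rh_\ell\phi_1(\ell\alpha/r)=\lambda\alpha+f(\alpha)\ge j_p.$$
This proves the three limits. They also hold for $p=1$. If $\Gamma\ne0$, then $j_1\ge\min\{\lambda,h_1\}>0$, and the ratio converges. ∎

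## Appendix E: Proof of Theorem 5

*Polynomial cases.* The weights are computable in polynomial time, because each $P_t$ is a Schur complement of the stacked quadratic cost, a rational matrix of polynomial size. Theorem 1 covers the i.i.d. chain.

Suppose $p_t\in\{0,p,1\}$. Slots with $p_t=0$ are never used. An attempt at a slot with $p_t=1$ removes every term whose interval contains that slot. Apart from the charges for these perfect attempts, the cost therefore splits over the gaps between them, including the initial and final gaps. There are $O(T^2)$ possible gaps. Each is optimized by (8), with slots of probability $0$ or $1$ made unavailable as in Remark 1. A shortest-path computation then selects the perfect attempts.

The hardness proofs have four steps.

*Step 1: Every nonnegative rational weight array comes from a time-invariant plant.* Fix $0\le i\le j<T$ and $\omega>0$. On $\mathbb R^{T+1}$, with standard basis $v_0,\dots,v_T$, let $Av_s=v_{s+1}$ for $s<T$ and $Av_T=0$. Set
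$$B=v_{j+1},\quad Q=0,\quad R=2\omega,\quad Q_T=2\omega v_Tv_T^\top,\quad\Sigma^w=v_iv_i^\top,\quad e=v_i.$$
Recursion (3) gives $P_t=2\omega v_tv_t^\top$ for $t>j$ and $P_t=\omega v_tv_t^\top$ for $t\le j$. It also gives $\Gamma_j=\omega v_jv_j^\top$ and $\Gamma_t=0$ for $t\ne j$. By (4), the only nonzero weight is $g_{j,i}=\omega$. Weights add under direct sums of plants, so any array is realized in dimension $O(T^3)$.

*Step 2: Affine terms and constraints are available.* Suppose every slot has marginal success probability $p_t>0$. Given arbitrary rationals $\lambda_t$, choose $\lambda>\max\{0,\max_t\lambda_t\}$ and add $(\lambda-\lambda_t)/p_t$ to $g_{t,t}$. Up to a constant, this replaces $\lambda|\theta|$ by $\sum_t\lambda_t\theta_t$.

We can thus encode any affine function plus any nonnegative combination of interval survival probabilities. This includes the penalties $\theta_t$ and $1-\theta_t$. For independent slots, it also includes $(\theta_t+\theta_{t+1}-1)^2$, since $(1-p_t\theta_t)(1-p_{t+1}\theta_{t+1})$ has a positive coefficient of $\theta_t\theta_{t+1}$.

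Multiply these penalties by a number larger than the sum of the absolute values of all other coefficients. They then enforce $\theta_t=0$, $\theta_t=1$, or $\theta_t+\theta_{t+1}=1$ at every optimum, provided the constraints are jointly feasible.

*Step 3: Two success probabilities.* Let the corresponding failure probabilities be $1>q_1>q_2>0$. Given a graph with vertices $1,\dots,N$ and edge set $E$, assign each vertex a block of four consecutive slots with failure probabilities $(q_1,q_2,q_2,q_1)$. By Step 2, force the decisions in block $i$ to be
$$(y_i,\ 1-y_i,\ y_i,\ 1-y_i),\qquad y_i\in\{0,1\}.$$
A whole block has survival probability $q_1q_2$ for either value of $y_i$.

For an edge $i<j$, consider the interval from the last slot of block $i$ to the second slot of block $j$. Its survival probability is
$$(q_1q_2)^{j-i-1}\,[q_1+(1-q_1)y_i]\,[q_2+(q_1-q_2)y_j].$$
The coefficient of $y_iy_j$ is positive. By scaling the interval weights and adjusting the affine terms, we encode
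$$2\sum_{\{i,j\}\in E}y_iy_j-\sum_iy_i.$$
Deselecting an endpoint of a fully selected edge lowers this value. Its minimizers are therefore the maximum independent sets. All numbers used have polynomial bit length, and maximum independent set is NP-hard [16]. This proves (a).

*Step 4: Channel memory.* Let $p$ be the stationary success probability, $q=1-p$, and $\mu\in(-1,1)$ the second eigenvalue of the transition matrix. The chain is i.i.d. exactly when $\mu=0$. Put
$$\psi(d)=\Pr(\delta_{t+d}=0\mid\delta_t=0)=q+p\mu^d.$$
Attempts at $t_1<\dots<t_m$ all fail with probability $q\prod_{i<m}\psi(t_{i+1}-t_i)$.

Using Step 2, force attempts at times $0=s_0<s_1<\cdots$ with gaps $d_i=s_i-s_{i-1}\in\{2,3\}$. Leave the decision $\eta_i$ at time $s_{i-1}+1$ free, and forbid all other slots. The survival probability of $[s_{i-1},s_j]$ is
$$q\prod_{l=i}^j\psi(d_l)\,\tilde q_{d_l}^{\,\eta_l},\qquad\tilde q_d=\frac{\psi(1)\psi(d-1)}{\psi(d)}.$$
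Here $\tilde q_d=\Pr(\delta_{t+1}=0\mid\delta_t=\delta_{t+d}=0)$, which lies in $(0,1)$ because all transitions have positive probability. If $\mu\ne0$, then $\tilde q_2\ne\tilde q_3$, since
$$\psi(1)\psi(3)-\psi(2)^2=pq\mu(1-\mu)^2\ne0.$$

Up to known positive factors, which we absorb into the weights, the free slots thus have the survival probabilities of an independent channel with two distinct failure probabilities. The gaps let us arrange these in any order. Step 3 applies and proves (b). ∎
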